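# On the Limits of Variable Elimination in Capacity Computation for Binary-Input Multiple-Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bühler and Wunder reduced weighted sum-rate maximization for the two-user binary-input binary-output multiple-access channel from two unknowns to one, and solved it explicitly for a subclass. We determine how far both steps can be taken. We consider formulas built from algebraic operations, exponentials and indefinite integrals, valid on an open set of channels and weights where all users have positive rate. For $K$ binary users and $m$ output letters, $(K,m)\neq(1,2)$, the least number of unknowns that must be sought simultaneously is exactly $K-\nu$. Here $\nu$ counts the integers $i\ge1$ with $(m-1)2^{i-1}+2i-1\le K$. Thus the known two-user reduction is optimal and has no analogue for three output letters, while for fixed $m$ and large $K$ about $\log_2K$ unknowns can be removed. We also rule out closed forms for the sum capacity of the two-user binary channel wherever it exceeds both single-user capacities. For the 3-parameter channel, the explicit solution known for $a=0$ extends, by radicals and quadratures, to exactly seven values of $a$.

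## I. Introduction

The capacity of a channel with two inputs and two outputs can be written down with logarithms and exponentials [1]. For the multiple-access channel (MAC), the capacity region has a single-letter description [2], but evaluating it requires a nonconvex optimization over the input distributions. Watanabe [3] gave a numerical method for the sum capacity with two users and binary output. Calvo et al. [4] bounded the region by relaxation. Seshadri et al. [5] compute the two-user sum capacity by an outer search over one input, solving a convex problem at each trial point.

Bühler and Wunder [6] instead eliminate unknowns by formula. For two users with binary inputs and output, the $(2,2;2)$-MAC, they express one optimal input probability as an elementary function of the other. This leaves a one-dimensional problem. They solve that problem explicitly when one letter of the user with the smaller weight forces the output. One may ask whether the last unknown can always be removed, and what remains of the method with more users or output letters.

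The negative results known to us do not decide these questions. NP-hardness of the MAC capacity region [7] concerns growing alphabets. The result of [8] concerns Turing computability of optimal inputs. For one-bit MIMO channels, exact expressions are excluded in [9] through non-analyticity, whereas the functions studied here are analytic.

Our tools come from Rosenlicht's work on explicit solvability [10], [11], which was applied to the Lambert function in [12], and from Ax's proof of the functional Schanuel conjecture [13]. Comparing a transcendence degree with a number of exponential relations is Hrushovski's idea of predimension; see [14], [15] for its use in exponential fields. Our task is to evaluate this comparison at every intermediate stage of a hypothetical capacity formula.

**Contributions.** Let
$$\nu(K,m):=\#\{i\ge1:\ (m-1)2^{i-1}+2i-1\le K\}.\tag{1}$$
Take $K$ binary users and $m$ outputs, $(K,m)\ne(1,2)$, and an open set of channels and weights with an analytic optimizer giving all users positive rate. We prove that the problem can locally be reduced to dimension $K-\nu(K,m)$ and no further (Theorem 8). The lower bound allows arbitrary auxiliary unknowns, dual formulations, and any finite sequence of smaller problems solved one after another.

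For the general $(2,2;2)$-MAC, we show that the corresponding boundary arcs have no regular closed-form parametrization. The sum capacity has no closed form where it exceeds both single-user capacities (Theorem 9). For the 3-parameter channel of [6] with an interior optimum, we show that a solution by radicals and quadratures exists exactly for $a\in\{0,\frac14,\frac13,\frac12,\frac23,\frac34,1\}$ (Theorem 10).

All results concern exact formulas on open parameter sets. They are not bounds on the running time of numerical methods.

**Organization.** Section II defines the problem and the admissible reductions. Section III proves the dimension formula. Sections IV and V treat the $(2,2;2)$-MAC and its 3-parameter subclass, and Section VI concludes.

## II. Problem formulation

There are $K\ge1$ users with inputs in $\{0,1\}$, and the output lies in $\{1,\dots,m\}$, $m\ge2$. The transition probabilities are $A_{x,y}>0$, and the weights satisfy $0<w_1<\dots<w_K$. The parameter vector $\theta$ consists of the weights and the $A_{x,y}$ with $y<m$. Its length is $n$.

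**Notation and conventions.** The inputs are independent, with $p_k=\Pr[X_k=1]$, and $X^i=(X_1,\dots,X_i)$. For a binary string $s$ of length $0\le|s|\le K$, put
$$P(s)=\Pr[X^{|s|}=s],\qquad Q_{s,y}=\Pr[Y=y\mid X^{|s|}=s],$$
$$J_{s,y}=P(s)Q_{s,y},\qquad \ell_{s,y}=\ln Q_{s,y}.$$
For $|s|<K$, let $\Delta_{s,y}=Q_{s1,y}-Q_{s0,y}$. We call $|s|$ the *level* of $(s,y)$. The set of all pairs $(s,y)$ is $\mathcal I$, and $\mathcal I'$ consists of those of level below $K$.

The polynomial $Q_{s,y}$ involves only $A$ and $p_{|s|+1},\dots,p_K$, and $J_{s,y}$ is affine in each $p_k$. We write $\partial_k=\partial/\partial p_k$ and $\partial_\xi=\sum_k\xi_k\partial_k$.

**Optimization problem.** The maximum weighted sum-rate is
$$C(\theta)=\max_{p\in[0,1]^K}\Psi,\qquad \Psi=\sum_k w_kR_k,\qquad R_k=I(X_k;Y\mid X^{k-1}).$$
Let $\mu_0=w_1$, $\mu_i=w_{i+1}-w_i$ for $0<i<K$, and $\mu_K=-w_K$. Then $\Psi$ equals
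$$F:=-\sum_{(s,y)\in\mathcal I}\mu_{|s|}J_{s,y}\,\ell_{s,y}.$$
Derivatives of $F$ are always taken with $\ell$ held fixed. Since $\sum_yQ_{s,y}=1$, the first derivatives of $F$ and $\Psi$ agree. An interior maximizer therefore satisfies, for all $\xi$,
$$g(\xi)\cdot\ell=0,\qquad g(\xi):=\big(\mu_{|s|}\partial_\xi J_{s,y}\big)_{(s,y)\in\mathcal I}.\tag{2}$$

A *branch* is a real-analytic choice of maximizer $p(\theta)\in(0,1)^K$ on a connected open parameter set, with all $R_k>0$.

Branches exist for all $K$ and $m$. Take $A_{x,1}=1/m+\epsilon\sum_kx_k$ and $A_{x,2}=1/m-\epsilon\sum_kx_k$, with the other entries equal to $1/m$. As $\epsilon\to0$, $\Psi/\epsilon^2$ tends to $m\sum_kw_kp_k(1-p_k)$ together with two derivatives. For small $\epsilon$ there is thus a unique, nondegenerate, interior maximizer, and it persists under perturbation of $\theta$.

Branches also describe the typical situation. Choose a maximizer with the fewest coordinates in $(0,1)$. Each such coordinate has $R_k>0$, since otherwise $\Psi$ is affine in $p_k$. The choice can be made definably in the real exponential field, so it is analytic on a dense open set [16]. After shrinking that set, it is locally a branch of the channel obtained by freezing the silent users.

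**Closed forms.** Let $z$ be a tuple of variables and $z_0$ a point. A *chain* is a finite sequence of rings $\mathcal R_0\subseteq\mathcal R_1\subseteq\cdots$ of complex analytic germs at $z_0$. It starts with the rational functions regular at $z_0$. The ring $\mathcal R_j$ arises from $\mathcal R_{j-1}$ by adjoining one of the following and inverting the elements that do not vanish at $z_0$:

- a *primitive*, that is, a germ whose first partial derivatives all lie in $\mathcal R_{j-1}$;
- an *exponential* $e^\psi$ with $\psi\in\mathcal R_{j-1}$;
- a solution of a square polynomial system over $\mathcal R_{j-1}$ with nonsingular Jacobian at $z_0$ (an *algebraic step*).

A *closed form* is an element, or a tuple of elements, of such a ring. These are the Liouvillian functions, at points where their defining formulas are regular. They include logarithms, radicals, the error function and polylogarithms. Every $\mathcal R_j$ is closed under differentiation, and compositions of closed forms are closed forms.

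**Reductions.** A *reduction of dimension $r$* at $\theta_0$ consists of blocks $t^1(\theta),\dots,t^q(\theta)$, each of at most $r$ analytic germs. For $b<q$, the block $t^b$ solves a square closed-form system $G_b(\theta,t^1,\dots,t^b)=0$ whose Jacobian in $t^b$ is nonsingular. The last block is arbitrary and may be empty. The reduction

- *yields $p$* if $p=\gamma(\theta,t^1,\dots,t^q)$ for a closed form $\gamma$;
- *yields $C$* if $C=\Phi(\theta,t^1,\dots,t^q)$ for a closed form $\Phi$ of which $t^q(\theta)$ is a stationary point.

The second case covers maxima, minima and saddle values. Dimension zero means a closed form in $\theta$. The reduction in [6] has dimension one. An inner search that depends on the unknown of an outer search belongs to the same block as that unknown.

Analyticity of the last block is not a real restriction. A real-analytic set is a countable union of analytic manifolds, so Sard's theorem gives:

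**(S)** If a real-analytic set in $(\theta,t)$-space projects onto a set of positive measure, it contains the graph of an analytic germ $t(\theta)$.

**Lemma 1.** *Let $p(\theta)$ be an analytic family of interior maximizers. The weights may be held fixed, and may be equal. Near every point of a dense open set, $p$ is a closed form in $A$ and $w_K^{-1}\nabla_AC$. Hence a reduction that yields $C$ also yields $p$ at a nearby point.*

*Proof.* Put $\lambda_x=\ln(A_{x,1}/A_{x,m})$ and $E_x=w_K^{-1}\partial C/\partial A_{x,1}$. By stationarity, $\nabla_AC=\nabla_AF$. For $|s|=K-1$ and $x\in\{s0,s1\}$, this gives $E_x=P(x)(\Lambda_s+\lambda_x)$, where $\Lambda_s$ does not depend on the last letter of $x$. Therefore
$$P(s)=\frac{1}{\lambda_{s1}-\lambda_{s0}}\left(\frac{E_{s1}}{p_K}-\frac{E_{s0}}{1-p_K}\right).$$
Summing over $s$ gives a monic quadratic equation for $p_K$. Its discriminant either vanishes identically along the family or is nonzero on a dense open set. In both cases we obtain $p_K$ in closed form, and then all $P(s)$.

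If a reduction yields $C$, the derivatives of $t^q$ drop out of $\nabla_AC$. Those of the earlier blocks are closed forms by implicit differentiation. ∎

## III. The $(2,\dots,2;m)$-MAC

### A. Differentials; relation to prior work

Let $\mathbb M$ be the field of meromorphic germs at $\theta_0$. Let $\Omega$ be its space of Kähler differentials over $\mathbb C$, with universal derivation $\mathrm d$. For a subfield $\mathbb L\supseteq\mathbb C$, let $\Omega(\mathbb L)$ be the $\mathbb M$-span of $\mathrm d\mathbb L$. These differentials record algebraic relations only. Ordinary differentiation is recovered by the linear map $\iota:\Omega\to\mathbb M^n$, $\mathrm df\mapsto\nabla_\theta f$.

We use three facts. The first is standard, and the second is [11, Prop. 4].

**(D1)** Elements are algebraically independent over $\mathbb L$ if and only if their differentials are linearly independent modulo $\Omega(\mathbb L)$.

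**(D2)** Suppose that the constants $c_i\in\mathbb C$ are linearly independent over $\mathbb Q$ and that
$$\omega=\mathrm dv+\sum_ic_i\,\mathrm du_i/u_i\tag{3}$$
lies in $\Omega(\mathbb L)$. Then $v$ and all $u_i$ are algebraic over $\mathbb L$.

We call $\mathrm dv$ and the sum the two *parts* of (3). Any such sum can be rewritten with $\mathbb Q$-independent coefficients. So, for arbitrary $c_i$, if $\omega\in\Omega(\mathbb L)$ then both parts lie in $\Omega(\mathbb L)$.

A form (3) is *null* if $\iota\omega=0$. Each $\delta=\partial/\partial\theta_b$ acts on $\Omega$ by the Lie derivative
$$\mathcal L_\delta(f\,\mathrm dh)=(\delta f)\,\mathrm dh+f\,\mathrm d(\delta h).$$
A null form satisfies $\mathcal L_\delta\omega=\mathrm d(\delta v+\sum_i c_i\,\delta u_i/u_i)=0$. A subspace is *stable* if every $\mathcal L_\delta$ preserves it. The third fact is Ax's argument [13].

**(D3)** If $S$ is stable and $\omega_1,\dots,\omega_l$ are null, then $\{f\in\mathbb M^l:\sum f_i\omega_i\in S\}$ has a basis of constant vectors.

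Indeed, this space is closed under each $\delta$. Applying $\delta$ to a vector of its reduced echelon basis gives a vector with zero pivot entries, which must be zero.

Now take a chain in variables $z$ and substitute analytic germs $z=\bar z(\theta)$. A bar denotes this substitution. We also allow steps that only introduce new variables. Define the derivation
$$\sigma(\phi):=\mathrm d\bar\phi-\sum_a\overline{\partial\phi/\partial z_a}\;\mathrm d\bar z_a .$$
Let $S_j$ be the $\mathbb M$-span of $\sigma(\mathcal R_j)$. Let $\mathbb L_j$ be the fraction field of $\bar{\mathcal R}_j$, and put $\Omega_j=\Omega(\mathbb L_j)$. Then $S_j\subseteq\ker\iota$, and $\Omega_j$ is spanned by $S_j$ and the $\mathrm d\bar z_a$ introduced so far. If $z=\theta$, it follows that $S_j=\Omega_j\cap\ker\iota$.

**Lemma 2.** *Each $S_j$ is stable, and $\dim S_j/S_{j-1}\le1$. If $\omega\in S_j\setminus S_{j-1}$ is null, then step $j$ adjoins a primitive or an exponential $\phi$, and respectively*
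$$\omega\equiv c\,\mathrm d\bar\phi\quad\text{or}\quad\omega\equiv c\,\mathrm d\bar\phi/\bar\phi\pmod{\Omega_{j-1}},\qquad c\in\mathbb C.$$
*Every null form in $S_j$ has both parts in $\Omega_j$ and at least one part in $\Omega_{j-1}$.*

*Proof.* The chain rule gives
$$\mathcal L_\delta\,\sigma(\phi)=\sum_a(\delta\bar z_a)\,\sigma(\partial\phi/\partial z_a),\tag{4}$$
which proves stability. New variables do not enlarge $S_j$. Neither does an algebraic step, as one sees by applying $\sigma$ to its equations and inverting the Jacobian.

In the other two cases, $S_j=S_{j-1}+\mathbb M\sigma^*$, with $\sigma^*=\sigma(\phi)$ for a primitive and $\sigma^*=\sigma(\phi)/\bar\phi$ for an exponential. In both cases (4) gives $\mathcal L_\delta\sigma^*\in S_{j-1}$. Write $\omega\equiv c\,\sigma^*$ modulo $S_{j-1}$. Applying $\mathcal L_\delta$ gives $(\delta c)\sigma^*\in S_{j-1}$, so $c$ is constant. The last assertion follows from (D2). ∎

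### B. Algebraic relations along a branch

Fix a branch. Let $\mathbb F=\mathbb C(\theta,p)$ and $\mathbb E=\mathbb F(\ell)$, as subfields of $\mathbb M$. The forms
$$\omega_{s,y}:=\mathrm d\ell_{s,y}-\mathrm dQ_{s,y}/Q_{s,y}$$
are null. For a constant vector $\beta$, write $\omega_\beta=\sum\beta_{s,y}\omega_{s,y}$. Let $B_{kl}=\partial_k\partial_lF$. The matrix $B$ is symmetric with zero diagonal.

The vectors $(\partial_kP(x))_x$ and $(\partial_k\partial_lP(x))_x$, $k<l$, indexed by $x\in\{0,1\}^K$, are linearly independent. They are distinct members of the tensor product of the bases $\{(1-p_k,p_k),(-1,1)\}$. In particular, the level-$K$ entries of $g(\xi)$ determine $\xi$.

We now show that a branch satisfies no algebraic relations beyond (2).

**Proposition 3.** *On every branch, the following hold.*

1. *The coordinates of $\theta$ and $p$ are algebraically independent over $\mathbb C$.*
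2. *The forms $\mathrm d\theta_b$ and $\omega_{s,y}$ are a basis of $\Omega(\mathbb E)$.*
3. *Vectors in $\mathbb F^{\mathcal I}$ that are linearly independent modulo $g(\mathbb F^K)$ have inner products with $\ell$ that are algebraically independent over $\mathbb F$. In particular, the $B_{kl}$, $k<l$, are algebraically independent over $\mathbb F$.*

*Proof.* Write td for transcendence degree, and put
$$\tau=\operatorname{td}(\mathbb F/\mathbb C(\theta)),\quad V=\{\beta\in\mathbb C^{\mathcal I}:\omega_\beta=0\},\quad N_0=\{\xi\in\mathbb F^K:g(\xi)\in\mathbb F\otimes V\}.$$
For $\beta\in V$, (D2) shows that $\beta\cdot\ell$ is constant and $\beta\cdot\mathrm dQ/Q=0$.

By (D3), the $\omega_\beta$ span a subspace of $\ker\iota$ of dimension $|\mathcal I|-\dim V$. On the other hand, every vector in $g(\mathbb F^K)+\mathbb F\otimes V$ has its inner product with $\ell$ in $\mathbb F$. Hence
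$$|\mathcal I|-\dim V\le\operatorname{td}(\mathbb E/\mathbb C(\theta))\le\tau+|\mathcal I|-(K+\dim V-\dim N_0).\tag{5}$$
Thus $\dim N_0\ge K-\tau$.

For $\xi\in N_0$ we have $g(\xi)\cdot\mathrm dQ/Q=0$. Since $\sum_y\mathrm dQ_{s,y}=0$, this reads
$$\sum_{(s,y)\in\mathcal I'}\mu_{|s|}P(s)\frac{\partial_\xi Q_{s,y}}{Q_{s,y}}\,\mathrm dQ_{s,y}=0.\tag{6}$$
Expand (6) as a linear relation among $\mathrm d\theta$ and $\mathrm dp$. The coefficients of $\mathrm dp$ are $\xi^TM$, where
$$M_{kl}=\sum_{\mathcal I'}\mu_{|s|}P(s)\,\frac{\partial_kQ_{s,y}\,\partial_lQ_{s,y}}{Q_{s,y}}.$$
At real parameters, $M$ is positive definite. To see this, let $k$ be the last nonzero position of a real vector $\zeta$. On level $k-1$ we have $\partial_\zeta Q_{s,y}=\zeta_k\Delta_{s,y}$, and these do not all vanish because $R_k>0$.

So (6) supplies $\dim N_0\ge K-\tau$ independent relations. By (D1), the space of all relations among $\mathrm d\theta,\mathrm dp$ has dimension $K-\tau$. Every relation is therefore of the form (6).

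Now change coordinates from $(\theta,p)$ to
$$u=\big(p_1,\dots,p_{K-1},(Q_{s,y})\big),\qquad v=\big(w,p_K,(\Delta_{s,y})\big),$$
where $|s|=K-1$ and $y<m$. The inverse is polynomial:
$$A_{s0,y}=Q_{s,y}-p_K\Delta_{s,y},\qquad A_{s1,y}=Q_{s,y}+(1-p_K)\Delta_{s,y}.\tag{7}$$
Every $Q_{s,y}$ in (6) is a polynomial in $u$. Thus no relation involves $\mathrm dv$, and $v$ is algebraically independent over $\mathbb C(u)$.

The expressions (7), including those for $y=m$, are then pairwise nonassociate irreducible elements of $\mathbb C(u)[v]$. So the forms $\mathrm dA_{x,y}/A_{x,y}$ are $\mathbb C$-linearly independent modulo $\Omega(\mathbb C(u))$. Consequently every $\beta\in V$ vanishes on level $K$. This gives $N_0=0$ and $\tau=K$, which is the first claim.

The $Q_{s,y}$ are pairwise nonassociate irreducible elements of $\mathbb C[A,p]$, being of degree one in $A$ with coprime coefficients. By the first claim, $V=0$. Equality now holds in (5), which gives the second claim and $\operatorname{td}(\mathbb E/\mathbb F)=|\mathcal I|-K$.

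A basis of $\mathbb F^{\mathcal I}/g(\mathbb F^K)$ provides exactly this many generators of $\mathbb E$ over $\mathbb F$, so they are algebraically independent. The statement about $B$ follows from the independence on level $K$ noted above. ∎

### C. Two rank computations

We may now treat $\theta$ and $p$ as indeterminates. The *top index* of a nonzero vector is its last nonzero position. A subspace of dimension $i$ has exactly $i$ different top indices.

Let $D_k$ be the Jacobian in $p$ of $(J_{s,y})_{|s|=k-1}$. Summing over $y$ shows that any $\xi\in\ker D_k$ has $\xi_1=\dots=\xi_{k-1}=0$. The remaining conditions are $\partial_\xi Q_{s,y}=0$ for $y<m$. These $Q_{s,y}$ are multi-affine polynomials in $p_k,\dots,p_K$ with separate free coefficients, so their first derivatives are algebraically independent. Hence the first $k$ columns of $D_k$ are independent, and
$$\dim\ker D_k=\max\{0,\ K-k+1-(m-1)2^{k-1}\}.\tag{8}$$

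For a subspace $U\subseteq\mathbb C^{\mathcal I'}$, define
$$T(U)=\{\zeta\in\mathbb F^K:\ \beta\cdot\partial_\zeta Q/Q=0\ \text{ for all }\beta\in U\},$$
$$N(U)=\{\xi\in\mathbb F^K:\ g(\xi)|_{\mathcal I'}\in\mathbb F\otimes U\}.$$
One should think of $U$ as the combinations of logarithms that a formula has already evaluated. Then $T(U)$ consists of the input directions that leave them unchanged. The space $N(U)$ consists of the stationarity equations that need no other logarithms below level $K$.

**Lemma 4.** *Suppose that $T(U)$ contains a vector with top index $k$. Then:*

1. *$\dim N(U)\le\dim\ker D_k$.*
2. *Every nonzero vector in $N(U)$ has top index greater than $k$.*
3. *If $m\ge3$, the second statement also holds for $N(U')$ whenever $U'\supset U$ and $\dim U'=\dim U+1$.*

*Proof.* Let $\zeta$ be the given vector. Then $\partial_\zeta Q/Q\in\mathbb F\otimes U^\perp$. Its entries on level $k-1$ are $\zeta_k\partial_kQ_{s,y}/Q_{s,y}$. They are $\mathbb C$-linearly independent, because the $Q_{s,y}$ are nonassociate irreducibles that depend on $p_k$. Hence $U^\perp$ projects onto the whole of level $k-1$.

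The space $N(U)$ is the kernel of the matrix with rows
$$\nabla_p\sum_{\mathcal I'}\alpha_{s,y}\mu_{|s|}J_{s,y},\qquad\alpha\in U^\perp.$$
Here $\mu_0,\dots,\mu_{K-1}$ are indeterminates. Set $\mu_{k-1}=1$ and the others to zero. This cannot raise the rank of any set of columns, and it produces a matrix with the row space of $D_k$. The first two claims follow.

For the third, the projection of $U'^\perp$ to level $k-1$ contains a hyperplane $\beta^\perp$, with $\beta\ne0$ constant. Suppose that the first $k$ columns of the matrix for $U'$ are dependent. The same specialization gives a nonzero $\xi$ supported on $\{1,\dots,k\}$ and a scalar $c$ such that
$$\partial_\xi J_{s,\cdot}=(\partial_\xi P(s))\,Q_{s,\cdot}+\xi_kP(s)\Delta_{s,\cdot}=c\,\beta_{s,\cdot}\qquad(|s|=k-1).$$
We have $c\neq0$, since the first $k$ columns of $D_k$ are independent. So for some $s$, the plane spanned by $Q_{s0,\cdot}$ and $Q_{s1,\cdot}$ contains a nonzero constant vector. These are two independent generic probability vectors, so this is impossible for $m\ge3$. ∎

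**Lemma 5.** *Let $N,T\subseteq\mathbb F^K$ be subspaces with $\dim N\le\dim T$. Unless both are lines with the same top index, the pairing $\xi^TB\zeta$ on $N\times T$ has rank $\dim N$.*

*Proof.* Let $h=\dim N\ge1$. In each space choose $h$ vectors with distinct top indices and top entries equal to one. Call the two index sets $I$ and $I^*$. If $h=1$, we can arrange that $I\ne I^*$.

By Proposition 3, the $B_{kl}$, $k<l$, may be treated as indeterminates. Replace $B_{kl}$ by $\lambda^{k+l}B_{kl}$ in the determinant of the pairing. The coefficient of the highest possible power of $\lambda$ is the minor $\det B_{I,I^*}$. It suffices to make this minor nonzero for one symmetric matrix with zero diagonal.

Match $I\setminus I^*$ with $I^*\setminus I$ by entries equal to one. If $|I\cap I^*|\neq1$, fill the off-diagonal positions of the block on $I\cap I^*$ with ones, which makes that block nonsingular. If $I\cap I^*=\{c\}$, then $h\ge2$, and we replace one matched pair $(a,b)$ by $(a,c)$ and $(c,b)$. Set all entries not forced by symmetry to zero. In both cases the minor is nonzero. ∎

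### D. The least dimension of a reduction

**Proposition 6.** *Let $(K,m)\neq(1,2)$. A reduction that yields a branch, or its value $C$, has dimension $r\ge K-\nu(K,m)$.*

*Proof.* By Lemma 1, we may assume that the reduction yields $p$. Build one chain as follows. First adjoin the logarithms of all $A_{x,y}$, reaching step $j_0$. Then introduce $t^1$ and run the chain for $G_1$, introduce $t^2$ and run the chain for $G_2$, and so on, ending with $t^q$ and $\gamma$. Finally adjoin all remaining $\ln Q_{s,y}$.

Since $\bar G_b=0$, the forms $\sigma(G_b)$ are combinations of $\mathrm d\theta,\mathrm dt^1,\dots,\mathrm dt^b$. The Jacobian condition then places $\mathrm dt^b$ in $S_j+\operatorname{span}(\mathrm d\theta)$ before the next block is introduced. Therefore
$$\dim\Omega_j/S_j\le n+r\quad\text{for all }j.\tag{9}$$

For $j\ge j_0$, let $U_j=\{\beta\in\mathbb C^{\mathcal I'}:\omega_\beta\in S_j\}$. By Proposition 3, (D3) and $S_j\subseteq\ker\iota$,
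$$\dim\big(S_j\cap\Omega(\mathbb E)\big)=m2^K+\dim U_j.$$
We have $U_{j_0}=0$. The last $U_j$ is $\mathbb C^{\mathcal I'}$, because $\omega_{s,y}=\sigma(\ln Q_{s,y})-\sigma(Q_{s,y})/Q_{s,y}$. By Lemma 2, the dimension grows by at most one per step.

Let $\tilde\Omega$ be the quotient of $\Omega(\mathbb E)$ by the $n+m2^K$ independent forms $\mathrm d\theta$ and $\mathrm d\ell_{x,y}$, $|x|=K$. Let $W_j$ be the image of $\Omega_j\cap\Omega(\mathbb E)$ in $\tilde\Omega$. From (9),
$$\dim W_j\le r+\dim U_j.\tag{10}$$

The space $\tilde\Omega$ is generated by $\mathrm dp$ and the $\mathrm d\ell_{s,y}$ with $(s,y)\in\mathcal I'$. Differentiating (2) gives the relations
$$\xi^TB\,\mathrm dp-g(\xi)|_{\mathcal I'}\cdot\mathrm d\ell=0,\qquad\xi\in\mathbb M^K.\tag{11}$$
There are no others. Indeed, $\mathrm d\theta,\mathrm dp,\mathrm d\ell$ span a space of dimension $n+|\mathcal I|$, and the $K$ differentiated equations are independent.

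Put $i=\nu+1$, and note that $i\le K$. The dimension of $T(U_j)$ falls from $K$ to $0$, by at most one per step. Choose the step at which it falls from $i$ to $i-1$, and write $U=U_{j-1}$ and $U'=U_j$. By Lemma 2, $W_{j-1}$ contains
$$\beta\cdot\mathrm dQ/Q\quad(\beta\in U^\times)\qquad\text{and}\qquad\beta\cdot\mathrm d\ell\quad(\beta\in U^+),\tag{12}$$
where $(U^\times,U^+)$ is either $(U',U)$ or $(U,U')$. As formal combinations of the generators, these forms span a space of dimension
$$K-\dim T(U^\times)+\dim U^+=K-i+1+\dim U.\tag{13}$$
A relation (11) lies in this formal span only if
$$\xi\in\mathbb M\otimes N(U^+)\qquad\text{and}\qquad\xi^TB\,T(U^\times)=0.\tag{14}$$

We show that (14) forces $\xi=0$. The space $T(U)$ contains a vector with top index at least $i$. By (1), we have $(m-1)2^{i-1}\ge K+2-2i$. So Lemma 4 and (8) give $\dim N(U)\le i-1$. The space $N(U')$ is defined by one equation fewer, so $\dim N(U')\le i$. In both cases, $\dim N(U^+)\le\dim T(U^\times)$.

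It remains to exclude the exception in Lemma 5.

- If $(U^\times,U^+)=(U',U)$, then $T(U')\subseteq T(U)$, and the second part of Lemma 4 excludes it.
- If $(U^\times,U^+)=(U,U')$ and both spaces are lines, then $i=1$. This means $m>K$, so $m\ge3$, and the third part of Lemma 4 excludes it.

Thus $\dim W_{j-1}$ is at least (13). Comparison with (10) gives $r\ge K-i+1=K-\nu$. ∎

**Proposition 7.** *Near every point of a dense open subset of its domain, a branch and its value are yielded by a one-block reduction of dimension $K-\nu(K,m)$.*

*Proof.* For $\nu=0$, take $t=p$. Otherwise take $t=(p_{\nu+1},\dots,p_K)$. All logarithms of level at least $\nu$ are elementary functions of $A$ and $t$.

By (1) and (8), $\ker D_\nu$ contains independent vectors $\xi^1,\dots,\xi^\nu$, which we take with polynomial entries. The operators $\partial_{\xi^a}$ annihilate the $J_{s,y}$ of level $\nu-1$. By summation, they annihilate those of all lower levels. The equations
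$$\partial_{\xi^a}F=0,\qquad a=1,\dots,\nu,$$
therefore contain only logarithms of level at least $\nu$. For given $(\theta,t)$, they are polynomial equations in $p_1,\dots,p_\nu$.

On the branch we have $\nabla_pF=0$, so their Jacobian is $\big(\sum_k\xi^a_kB_{kl}\big)_{a,l\le\nu}$. By Lemma 5, its determinant is not identically zero. The exception does not arise for $\nu=1$, because the first column of $D_1$ is nonzero.

Wherever the determinant is nonzero, an algebraic step gives $p=\gamma(\theta,t)$. Then $C$ is the local maximum over $t$ of $\Psi(\theta,\gamma(\theta,t))$. ∎

Together, the two propositions give our main result.

**Theorem 8.** *Let $(K,m)\neq(1,2)$. On every branch of the $K$-user binary-input MAC with $m$ outputs, the least dimension of a reduction yielding the optimal input is*
$$K-\nu(K,m).$$
*The same holds for the maximum weighted sum-rate. The lower bound holds at every point of the branch's domain, and it is attained on a dense open subset.*

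For $K\ge2$, an unknown can thus be eliminated if and only if $m\le K$. The channel of [6] lies exactly at this threshold. For $m\le K$, we have $\nu=\log_2(K/m)+O(1)$. The first values of the least dimension are as follows, the entry $0$ being the classical formula [1].

| $K$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $m=2$ | 0 | 1 | 2 | 3 | 3 | 4 | 5 | 6 | 6 |
| $m=3$ | 1 | 2 | 2 | 3 | 4 | 5 | 5 | 6 | 7 |
| $m=4$ | 1 | 2 | 3 | 3 | 4 | 5 | 6 | 7 | 7 |

By (S), a closed-form family of inputs with fewer free parameters contains $p(\theta)$ only for a set of $\theta$ of measure zero. Nonconvexity is not the cause, since $\Psi$ is strictly concave in the example of Section II.

## IV. The $(2,2;2)$-MAC

Theorem 8 leaves two possibilities for $K=m=2$. The boundary might be explicit in a parameter other than the weight. The sum capacity, which has fixed equal weights, might also be explicit. We exclude both.

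**Theorem 9.** *Let $K=m=2$.*

1. *Let $R(\theta_0)$ be the rate pair of a branch at $\theta_0=(A_0,w_0)$. There is no closed form $\rho(A,t)$, with $t$ scalar, such that $\rho(A_0,t_0)=R(\theta_0)$, $\partial_t\rho(A_0,t_0)\neq0$, and $\rho(A,t)$ is a Pareto-optimal point of the capacity region of $A$ for all real $(A,t)$ near $(A_0,t_0)$.*
2. *The sum capacity is not a closed form in $A$ near any channel with positive entries for which it exceeds both single-user capacities.*

*Proof.* 1) Suppose that $\rho$ exists. At $\theta_0$ we have $w\cdot\partial_t\rho=0$, so both components of $\partial_t\rho$ are nonzero. Solve $\rho_1(A,t)=R_1(\theta)$ for an analytic $t(\theta)$. Pareto optimality gives $\rho(A,t(\theta))=R(\theta)$. Consequently
$$\frac{w_1}{w_2}=-\frac{\partial_t\rho_2}{\partial_t\rho_1},\qquad \frac{\nabla_AC}{w_2}=\frac{w_1}{w_2}\nabla_A\rho_1+\nabla_A\rho_2 .$$
By Lemma 1, at a nearby point $p$ is a closed form in the five variables $z=(A,t)$.

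Repeat the proof of Proposition 6 with these variables, so that $\dim\Omega_j/S_j\le5$. In forming $\tilde\Omega$, divide only by $\mathrm dA$ and the $\mathrm d\ell$ of level 2. Then (10) becomes $\dim W_j\le1+\dim U_j$. The relations (11) acquire the terms $\sum_k(\partial_\xi\,\partial F/\partial w_k)\,\mathrm dw_k$.

This time take $i=1$. A relation in the formal span of (12) satisfies (14) and has no $\mathrm dw$ terms. We first show that $\xi$ is proportional to a vector in $\mathbb F^2$.

- If $U^+=U$, then $\dim N(U)\le1$ by Lemma 4.
- If $U^\times=U$, let $\zeta$ span $T(U)$. Then (14) gives $B_{12}(\xi_1\zeta_2+\xi_2\zeta_1)=0$, so $\xi$ is proportional to $(\zeta_1,-\zeta_2)$.

We may therefore take $\xi\in\mathbb F^2$. The vanishing coefficient of $\mathrm dw_1$ is then an $\mathbb F$-linear relation among the logarithms of levels 0 and 1. By Proposition 3, it is trivial. Its coefficients on level 1 are the $\partial_\xi J_{s,y}$, so $\xi\in\ker D_2=0$. Now (13) gives $\dim W_{j-1}\ge2+\dim U$, a contradiction.

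2) Here $\theta=A$ and $w=(1,1)$, and all maximizers are interior. Suppose that $C$ is a closed form. By (S) and Lemma 1, some analytic maximizer is a closed form at a nearby point. Write
$$y:=\Pr[Y=1]=a_0+a_1p_1+a_2p_2+a_3p_1p_2,$$
$$H(Y\mid X^2)=h_0+h_1p_1+h_2p_2+h_3p_1p_2,$$
and let $u=(1-y)/y$ and $\lambda=\ln u$. Stationarity gives $(a_3\lambda-h_3)\partial_ky=a_3h_k-a_kh_3$ for $k=1,2$. Multiplying the two equations yields
$$(a_3\lambda-h_3)^2\big(a_3(y-a_0)+a_1a_2\big)=(a_3h_1-a_1h_3)(a_3h_2-a_2h_3).\tag{15}$$
The eight logarithms $\ln A_{x,\cdot}$ are algebraically independent over $\mathbb C(A)$, by (D1)–(D3). The right side of (15) is a product of two independent linear forms in them.

Take a chain for $\lambda$ that begins with these logarithms, reaching step $j_0$. For $j\ge j_0$, (15) shows that $\lambda$ is algebraic over $\mathbb L_j$ if and only if $u$ is. Let $j\ge j_0$ be the first index at which they are. The null form $\mathrm d\lambda-\mathrm du/u$ lies in $S_j$, so Lemma 2 forces $j=j_0$.

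By (D3), this form is a constant combination of the eight forms $\omega_{x,\cdot}$. By (D2), $\lambda$ is an affine function of the eight logarithms, and $y$ is algebraic over $\mathbb C(A)$. Regard (15) as a polynomial identity in the logarithms over the algebraic closure of $\mathbb C(A)$. Its left side is a square and its right side is not, a contradiction. ∎

## V. The 3-parameter $(2,2;2)$-MAC

In this subclass, $\Pr[Y=1\mid x]$ equals $a$ when $x_1=1$. When $x_1=0$, it equals $c$ for $x_2=1$ and $d$ for $x_2=0$. We fix $a\in[0,1]$ and let $\theta=(c,d,w_1,w_2)$, with $0<d<c<1$ and $0<w_1<w_2$. The explicit solution in [6] is for $a=0$.

Let $\mathcal O_a$ be the open set on which all maximizers are interior. It is nonempty. Take $d\ne a$, $c=d+\epsilon$ and $w_2=\epsilon^{-2}$, and write $\pi=1-p_1$. As $\epsilon\to0$, $\Psi$ tends uniformly to
$$w_1I_0(\pi)+\frac{\pi p_2(1-p_2)}{2d(1-d)},$$
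where $I_0$ is the mutual information of the binary channel with rows $a$ and $d$. For large $w_1$, this limit has only interior maximizers.

Let $H$ be the binary entropy function, and let $L$ be the affine function that agrees with $H$ at $c$ and $d$. Put $v=d+p_2(c-d)$ and $y=a+\pi(v-a)$. The stationarity equations are
$$w_1H'(y)+(w_2-w_1)H'(v)=w_2L',\tag{16}$$
$$w_1H'(y)(v-a)+(w_2-w_1)(H(v)-H(a))=w_2(L(v)-H(a)).$$
Eliminating $H'(y)$ gives the condition found in [6], in terms of the binary divergence:
$$D(a\|v)=\kappa:=\frac{w_2}{w_2-w_1}\big(L(a)-H(a)\big).\tag{17}$$
Since $v\in(d,c)$, this forces $a\notin[d,c]$ and $\kappa>0$. So $v$ is unique and analytic on $\mathcal O_a$.

By (16), $C$ is an elementary function of $\theta$ and $v$. Conversely,
$$\frac{\partial C}{\partial c}=w_2\pi p_2\big(L'-H'(c)\big),\qquad\frac{\partial C}{\partial d}=w_2\pi(1-p_2)\big(L'-H'(d)\big).$$
So $v$ is rational in $\theta$, $\nabla C$ and the logarithms of $c,1-c,d,1-d$. It therefore suffices to decide when (17) can be solved for $v$.

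**Theorem 10.** *Fix $a\in[0,1]$, and consider $C$ as a function of $(c,d,w_1,w_2)$ on $\mathcal O_a$.*

1. *$C$ is a closed form near some point if and only if $a$ is rational.*
2. *$C$ is a closed form without algebraic steps near some point if and only if*
$$a\in\left\{0,\tfrac14,\tfrac13,\tfrac12,\tfrac23,\tfrac34,1\right\}.$$
*For these values, logarithms, exponentials and radicals suffice.*

*Proof.* If $a=k/l$ in lowest terms, (17) becomes
$$v^k(1-v)^{l-k}=Z:=e^{-l(H(a)+\kappa)}.\tag{18}$$
The root is simple because $v\notin\{0,a,1\}$. For $l\le4$ it is given by radicals, which are composites of logarithms and exponentials. This proves both positive statements.

For the converses, take a chain for $v$ that begins with the four logarithms above, reaching step $j_0$. Then $\kappa\in\mathbb L_{j_0}$. For fixed $c,d,w_2$, the function $\kappa$ is rational and nonconstant in $w_1$.

Let $a$ be irrational. If $v$ were algebraic over $\mathbb L_{j_0}$, fixing generic $c,d,w_2$ would make $D(a\|v)$ an algebraic function of $v$. This is false, because its derivative has a nonzero residue. So the first $j$ with $v$ algebraic over $\mathbb L_j$ exceeds $j_0$. By (17),
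$$\omega=\mathrm d\kappa+a\frac{\mathrm dv}{v}+(1-a)\frac{\mathrm d(1-v)}{1-v}$$
is null, and it lies in $S_j$.

The numbers $a$ and $1-a$ are independent over $\mathbb Q$. Lemma 2 and (D2) therefore make $v$ algebraic over $\mathbb L_{j-1}$, except possibly when $\omega\equiv c_0\,\mathrm d\phi/\phi$ with
$$n_0c_0=n_1a+n_2(1-a)$$
for integers $n_0\ne0$ and $(n_1,n_2)\ne(0,0)$. In that case, (D2) shows that $v^{n_0}\phi^{-n_1}$ and $(1-v)^{n_0}\phi^{-n_2}$ are algebraic over $\mathbb L_{j-1}$. Then so is $v^{n_2}(1-v)^{-n_1}$, and hence so is $v$. This contradicts the choice of $j$.

Finally, let $a=k/l$ with $l\ge5$. We use the classical monodromy obstruction [17]. The polynomial $v^k(1-v)^{l-k}$ has three branch values. Its monodromy is an $l$-cycle at infinity, a transposition at the image of $v=a$, and of cycle type $(k,l-k)$ at zero. The transposition must therefore join two points at distance $k$ along the $l$-cycle. Since $\gcd(k,l)=1$, these permutations generate the symmetric group.

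The function $Z$ is transcendental over $\mathbb L_{j_0}$, as one sees by fixing $c,d,w_2$. So (18) has the full symmetric group as its Galois group over $\mathbb L_{j_0}(Z)$. Insert $Z$ into the chain as the next step.

Each later primitive or exponential gives a purely transcendental or a cyclic extension. Indeed, a primitive that is algebraic over the preceding field lies in that field, by taking traces. An algebraic exponential has a power in that field, by taking norms. Each step thus replaces the Galois group by a normal subgroup with cyclic quotient. For $l\ge5$, the group always contains the alternating group. Hence (18) never acquires a root, a contradiction. ∎

For example, $a=\frac12$ gives $v=\frac12\big(1\pm\sqrt{1-e^{-2\kappa}}\big)$, with the sign that places $v$ in $(d,c)$.

For every $a$, (17) can be solved for $w_1/w_2$. This parametrizes the corresponding boundary arc by elementary functions of $v$. By Theorem 9, no such parametrization extends to an open set of general $(2,2;2)$-MACs.

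## VI. Conclusions

We determined how many unknowns can be removed by closed forms from the weighted sum-rate problem of a binary-input MAC, on open parameter sets where all users have positive rate. The one-dimensional reduction of Bühler and Wunder is optimal for their channel, and no such reduction exists for two users and three or more outputs. With more users, the stationarity equations can be combined to cancel logarithms. This removes $\nu(K,m)$ unknowns, and no reduction removes more. Their explicit solution of the 3-parameter channel extends by radicals to exactly seven values of $a$.

The proof of Theorem 8 uses binary inputs and varying weights. The least dimension for larger input alphabets, and for the sum capacity with many users, remains open.

## References

[1] S. Muroga, "On the capacity of a discrete channel. I," *J. Phys. Soc. Japan*, vol. 8, 1953.

[2] R. Ahlswede, "Multi-way communication channels," in *Proc. 2nd Int. Symp. Information Theory*, 1971.

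[3] Y. Watanabe, "The total capacity of two-user multiple-access channel with binary output," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[4] E. Calvo, D. P. Palomar, J. R. Fonollosa, and J. Vidal, "On the computation of the capacity region of the discrete MAC," *IEEE Trans. Commun.*, vol. 58, 2010.

[5] A. Seshadri, F. Leditzky, V. Siddhu, and G. Smith, "On the separation of correlation-assisted sum capacities of multiple access channels," arXiv:2205.13538.

[6] J. Bühler and G. Wunder, "On capacity computation for the two-user binary multiple-access channel," arXiv:0904.3894.

[7] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nature Commun.*, vol. 11, 2020.

[8] H. Boche, R. F. Schaefer, and H. V. Poor, "Algorithmic computability and approximability of capacity-achieving input distributions," arXiv:2202.12617.

[9] "The capacity of a one-bit MIMO channel almost never has an exact expression: Non-analyticity in the power," arXiv:2612.27133.

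[10] M. Rosenlicht, "On the explicit solvability of certain transcendental equations," *Publ. Math. IHÉS*, vol. 36, 1969.

[11] M. Rosenlicht, "On Liouville's theory of elementary functions," *Pacific J. Math.*, vol. 65, 1976.

[12] M. Bronstein, R. M. Corless, J. H. Davenport, and D. J. Jeffrey, "Algebraic properties of the Lambert W function from a result of Rosenlicht and of Liouville," *Integral Transforms Spec. Funct.*, vol. 19, 2008.

[13] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, 1971.

[14] J. Kirby, "Exponential algebraicity in exponential fields," arXiv:0810.4285.

[15] R. Jaoui and J. Kirby, "Integration in finite terms and exponentially algebraic functions," arXiv:2510.26248.

[16] L. van den Dries and C. Miller, "On the real exponential field with restricted analytic functions," *Israel J. Math.*, vol. 85, 1994.

[17] A. Khovanskii, *Topological Galois Theory*. Springer, 2014.
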